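\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Sharp discretization error]{Sharp discretization error for regularized reinforcement learning of diffusions, at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling a nondegenerate drift-controlled diffusion with time step $h$, and adding entropy at temperature $\lambda$, gives a regularized Markov decision process. Pham, Zhang and Zhu bounded the error in its optimal value, and the loss of its optimal policy in continuous time, by $C\lambda^{-N}h|\ln h|$, where $N$ is the dimension of the action space. We prove that the value error is at most $Ch$ and the loss at most $Ch^2/(h+\lambda)$, with $C$ independent of $\lambda\ge0$ and of the action space. In the unregularized control problem the loss is $O(h+\lambda|\ln\lambda|)$. All three orders are attained. The estimates hold for every discount rate, and they extend to approximately optimal policies and, with sharp exponents, to H\"older or merely measurable rewards.
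\end{abstract}

\maketitle

\textit{Key words:} stochastic control, reinforcement learning, entropy regularization, feedback policies, optimal convergence rate.

\medskip

\textit{AMS subject classifications:} 93E20, 60J60, 49L20, 90C40.

\tableofcontents

\section{Introduction}

This paper concerns the discounted control of a diffusion
\[
dX_t=b(X_t,\nu_t)\,dt+\sigma(X_t)\,dB_t
\]
that is observed every $h$ units of time. A reinforcement learning (RL) algorithm treats such observations as a Markov decision process (MDP), usually with an entropy bonus of weight $\lambda$, and returns a feedback policy. One would like to know how much reward this policy gives up when it is used as a feedback for the diffusion.

Let $V^\lambda[\pi]$ and $V_h^\lambda[\pi]$ be the regularized values of a policy $\pi$ in continuous and in discrete time. Let $V^\lambda,V_h^\lambda$ be the optimal values and $\pi^{*,\lambda},\pi_h^{*,\lambda}$ the optimal policies, and let $v$ be the value of the classical problem. The main theorem of Pham, Zhang and Zhu \cite[Theorem 1.1]{PZZ} states that
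\begin{equation}\label{old}
\begin{gathered}
\|V^\lambda-V^\lambda[\pi_h^{*,\lambda}]\|+\|V_h^\lambda-V_h^\lambda[\pi^{*,\lambda}]\|+\|V^\lambda-V_h^\lambda\|\le C\lambda^{-N}h|\ln h|,\\
\|v-V^\lambda[\pi_h^{*,\lambda}]\|\le C\lambda|\ln\lambda|+C\lambda^{-N}h|\ln h|,
\end{gathered}
\end{equation}
where $\|\cdot\|$ is the supremum norm. It assumes uniform ellipticity, coefficients with H\"older continuous second derivatives, a Lipschitz reward, a large discount rate, and an action set in $\R^N$ with a cone condition. The best choice of $\lambda$ in \eqref{old} gives the rate $h^{1/(N+1)}|\ln h|$, which deteriorates quickly with $N$. We determine the true order of each quantity in \eqref{old}.

The factor $\lambda^{-N}$ is a bound on the densities of the optimal policies, which concentrate and lose their regularity as $\lambda\to0$. Our argument does not estimate these policies. Each is the Gibbs measure of an action score, $q$ in continuous time and $q_h$ in discrete time, and we compare the scores. The obstacle is that, for a Lipschitz reward, $V^\lambda$ solves the discrete Bellman equation only up to an error $O(\sqrt h)$ per unit time. The leading part of this error does not depend on the action. We remove it by writing $V^\lambda$ as a time integral along the driftless diffusion and replacing the integral by its Riemann sum. The smoothing of the driftless semigroup then upgrades an estimate of the values to an estimate of the scores, with no loss of order.

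\medskip

\noindent{\bf Contributions.}
Our main result is the following (see Theorems \ref{T.score}, \ref{T.policy}, \ref{T.classical} and \ref{T.sharp}).

\begin{theorem}\label{T.main}
Let $\sigma$ be Lipschitz and uniformly elliptic, let $b$ be $C^{1,1}$ and the reward Lipschitz in $x$, all with uniform bounds, and let the discount rate be any positive number. That is, assume {\rm(H1)(H2)} below with $\alpha=1$. There is $C$, independent of the action space, such that for all $h\in(0,1]$ and $\lambda\ge0$,
\begin{gather}
\|V^\lambda-V_h^\lambda\|\le Ch,\label{m1}\\
\|V^\lambda-V^\lambda[\pi_h^{*,\lambda}]\|+\|V_h^\lambda-V_h^\lambda[\pi^{*,\lambda}]\|\le \frac{Ch^2}{h+\lambda}.\label{m2}
\end{gather}
Under the additional condition {\rm(H3)} on the actions, for $\lambda\le\frac12$ and with $C$ depending also on $N$,
\begin{equation}\label{m3}
\|v-V^\lambda[\pi_h^{*,\lambda}]\|\le C\big(h+\lambda|\ln\lambda|\big).
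\end{equation}
For each of these four norms, each small $h$ and each $\lambda$ in the stated range, the bound is attained up to a constant factor within a fixed class of such problems.
\end{theorem}

The hypotheses are weaker than those of \cite{PZZ}. At a fixed temperature the policy loss is of second order in $h$. For the classical problem, every $\lambda\le h/|\ln h|$ gives a loss $O(h)$, including $\lambda=0$. In \cite[Remark 6.1]{PZZ} the exponent $1/(N+1)$ is interpreted as the best that regularized RL can achieve, in contrast with the first order of the PhiBE method \cite{ZZZ}. By \eqref{m3}, the MDP formulation achieves first order as well.

The method gives three further results. First, the MDP need not be solved exactly. For every policy $\pi$, with no regularity in the state (Theorem \ref{T.any}),
\[
\|V^\lambda-V^\lambda[\pi]\|\le C\|V_h^\lambda-V_h^\lambda[\pi]\|+\frac{Ch^2}{h+\lambda}.
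\]
Second, if the reward is only $C^\alpha$ and the drift $C^{1+\alpha}$ in $x$, with $0\le\alpha\le1$, all these upper bounds hold with $h^{(1+\alpha)/2}$ in place of $h$, and this exponent is optimal. The case $\alpha=0$ covers bounded measurable rewards. Third, better rates hold outside the worst case. For a control-affine drift and a strongly concave reward, \eqref{m2} improves to $Ch^2$ uniformly in $\lambda$ (Theorem \ref{T.concave}). For each fixed problem covered by \cite{PZZ}, the loss of $\pi_h^{*,0}$ from any initial state is $o(h)$ (Theorem \ref{T.little}).

As in \cite{PZZ}, the volatility is uncontrolled. Remark \ref{R.vol} shows that \eqref{m1} fails without this restriction.

\medskip

\noindent{\bf Related works.}
The problem and the error criteria come from \cite{PZZ}, although we use none of its estimates. The exploratory formulation is due to Wang, Zariphopoulou and Zhou \cite{WZZ}, and the bound $\lambda|\ln\lambda|$ on its bias to Tang, Zhang and Zhou \cite{TZZ}. For the value of piecewise constant controls with degenerate, controlled volatility, Krylov \cite{K99} obtained order $1/6$. Jakobsen, Picarelli and Reisinger \cite{JPR} obtained order $1/4$, and order one under additional smoothness. Jia, Ouyang and Zhang \cite{JOZ} proved first-order weak convergence for the sampling of a fixed smooth policy. These results do not control the optimal feedback uniformly in $\lambda$.

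For jump processes with finitely many states, Zhong and Ouyang \cite{ZO} analyze the effect of ties between actions. Under a quadratic growth condition they show that the regularized Bellman policy loses $O(h^2+\lambda)$ as a continuous feedback, using a Lipschitz bound in the action on the score error. Our Theorems \ref{T.concave} and \ref{T.little} rest on the same mechanism. Their generators are bounded matrices, so the regularity problem solved in Section \ref{S.error} does not arise there.

Several of our tools are standard. Action scores per unit time appear in \cite{TBO,JZ}. The identities \eqref{loss} are versions of the performance difference lemma \cite{KaL,ZTY,SSZ}. That the relative entropy of two Gibbs policies is quadratic in the difference of their scores is used, for instance, in \cite{Mei}. The induction in Lemma \ref{L.occ} follows the usual proof of Gaussian bounds for Euler schemes; see \cite{JM}.

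\medskip

\noindent{\bf Outline.}
Section \ref{S.prelim} sets up the three control problems. Section \ref{S.feedback} states the assumptions and expresses policy losses through the scores. Section \ref{S.error} proves \eqref{m1} and \eqref{m2}. Section \ref{S.further} treats arbitrary policies and concave problems, and Section \ref{S.classical} the classical problem. The lower bounds are in Section \ref{S.sharp}.

\section{Preliminaries}\label{S.prelim}

All functions are Borel, and $\|g\|=\sup|g|$ is a pointwise supremum. For $\vartheta\in[0,1]$ put
\[
|g|_\vartheta:=\|g\|+\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\vartheta},
\qquad\text{and}\qquad |g|_{1+\vartheta}:=\|g\|+|\nabla g|_\vartheta\quad\text{if }\vartheta>0.
\]
Thus $|\cdot|_0$ is equivalent to $\|\cdot\|$, $|\cdot|_1$ is the Lipschitz norm and $|\cdot|_2$ is the $C^{1,1}$ norm.

\subsection{The classical control problem}
The data are an action space $U$, a drift $b:\R^d\times U\to\R^d$, a volatility $\sigma:\R^d\to\R^{d\times d}$, a reward $r:\R^d\times U\to\R$ and a discount rate $\beta>0$. With $X$ as in the introduction and $X_0=x$, let
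\[
v(x):=\sup_\nu\E\int_0^\infty e^{-\beta t}r(X_t,\nu_t)\,dt,
\]
where $\nu$ ranges over progressively measurable $U$-valued processes. We write $\Sigma:=\sigma\sigma^T$, $\mL:=\frac12\Sigma:\nabla^2$ and $b^u:=b(\cdot,u)$.

\subsection{Relaxed feedback controls}
For a bounded vector field $a$, let $P_t^a$ be the transition semigroup of $dX_t=a(X_t)dt+\sigma(X_t)dB_t$, and let $R^a_\kappa:=\int_0^\infty e^{-\kappa t}P_t^a\,dt$. We omit the superscript when $a=0$, and write $P_t^u$ when $a=b^u$.

Fix a probability measure $\mu$ on $U$ and a temperature $\lambda\ge0$. Let $\KL(\varpi)$ be the relative entropy of a probability measure $\varpi$ with respect to $\mu$. The product $\lambda\KL$ is zero when $\lambda=0$. A \emph{policy} is a Borel probability kernel $\pi(x,du)$ for which $x\mapsto\lambda\KL(\pi(x,\cdot))$ is bounded. Write $g^\pi(x):=\int g(x,u)\pi(x,du)$, and set
\[
G^\pi:=R_\beta^{b^\pi},\qquad v[\pi]:=G^\pi r^\pi,\qquad V[\pi]:=G^\pi\big(r^\pi-\lambda\KL(\pi)\big),\qquad V:=\sup_\pi V[\pi].
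\]
From now on the superscript $\lambda$ is dropped.

\subsection{The sampled process}
Let $h\in(0,1]$ and $\gamma:=e^{-\beta h}$. At each time $ih$ an action is drawn from $\pi$ at the current state, and it is held until $(i+1)h$. The states at the grid times form a Markov chain with kernel $Q^\pi g(x):=\int P_h^ug(x)\,\pi(x,du)$. The values of the MDP are
\[
G_h^\pi:=h\sum_{i\ge0}\gamma^i(Q^\pi)^i,\qquad V_h[\pi]:=G_h^\pi\big(r^\pi-\lambda\KL(\pi)\big),\qquad V_h:=\sup_\pi V_h[\pi].
\]
Note that
\begin{equation}\label{mass}
G^\pi1=\frac1\beta\le G_h^\pi1=\frac h{1-\gamma}\le\frac1\beta+h.
\end{equation}

\begin{remark}
In \cite{PZZ}, $U\subset\R^N$ and the entropy is taken with respect to Lebesgue measure. Compared with our definitions for uniform $\mu$, this adds the constant $\lambda\ln|U|$ to the running reward. The optimal policies and the two losses in \eqref{m2} are unchanged. By \eqref{mass}, the left sides of \eqref{m1} and \eqref{m3} change by $O(\lambda h)$ and $O(\lambda)$. Our bounds therefore hold in that normalization for bounded $\lambda$, which is the range considered there.
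\end{remark}

\section{Optimal feedback controls and their scores}\label{S.feedback}

The following assumptions are in force throughout, for some $M\ge1$ and $\alpha\in[0,1]$.
\begin{enumerate}
\item[(H1)] $U$ is a compact metric space, and $b,r$ are Borel in $x$ and continuous in $u$.
\smallskip
\item[(H2)] $\Sigma\ge M^{-1}I_d$ and $|\sigma|_1\le M$. For all $u\in U$, $|b^u|_{1+\alpha}\le M$ and $|r(\cdot,u)|_\alpha\le M$.
\end{enumerate}
The assumptions of \cite{PZZ} imply these with $\alpha=1$. We put
\[
\eps:=h^{(1+\alpha)/2}\ \ge h .
\]
Unless otherwise stated, constants $C$ depend only on $d,\alpha,\beta$ and $M$.

We use the following heat kernel bounds \cite[Theorem 1.2]{MPZ}. There are $C_0,\Lambda\ge1$ and an integer $m\ge1$, depending only on $d$ and $M$, with this property. Let $\Gamma_t$ be the centered Gaussian density with covariance $\Lambda tI_d$. If $\|a\|\le M$, the equation defining $P_t^a$ has a unique weak solution, and for $t\in(0,1]$ its density satisfies
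\begin{equation}\label{gauss}
\begin{gathered}
C_0^{-1}\Gamma_{t/m}(x-y)\le p_t^a(x,y)\le C_0\Gamma_t(x-y),\\
|\nabla_xp^a_t(x,y)|\le C_0t^{-1/2}\Gamma_t(x-y),\qquad |\nabla_x^2p^0_t(x,y)|\le C_0t^{-1}\Gamma_t(x-y).
\end{gathered}
\end{equation}
We also write $\Gamma_tg:=\Gamma_t*g$ and $\Gamma_0g:=g$. If $a$ is Lipschitz and $g$ is bounded, $P_t^ag$ is a classical solution of $\partial_tw=\mL w+a\cdot\nabla w$ for $t>0$ \cite[Chapter 1]{Fr}.

\begin{lemma}[Semigroup estimates]\label{L.semi}
Let $\|a\|,\|a'\|\le M$, with $a'$ Lipschitz. For bounded $g$, $t>0$ and $\vartheta\in[0,1]$,
\begin{gather}
\|\nabla P_t^{a'}g\|\le C(t\wedge1)^{\frac{\vartheta-1}2}|g|_\vartheta,\qquad \|\nabla^2P_tg\|\le C(t\wedge1)^{\frac\vartheta2-1}|g|_\vartheta,\label{space}\\
\|\partial_t^j\nabla P_tg\|\le C(t\wedge1)^{\frac{\vartheta-1}2-j}|g|_\vartheta,\qquad j=0,1,2,\label{time}\\
P_t^ag-P_t^{a'}g=\int_0^tP^a_{t-s}\big[(a-a')\cdot\nabla P_s^{a'}g\big]\,ds.\label{duhamel}
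\end{gather}
Moreover, for $\kappa>0$,
\begin{equation}\label{resolvent}
w=R_\kappa g\quad\text{implies}\quad w=R_\kappa^a(g-a\cdot\nabla w).
\end{equation}
\end{lemma}

\begin{proof}
The $x$-derivatives of a transition density have integral zero in $y$. Integrating them against $g(y)-g(x)$ and using \eqref{gauss} gives \eqref{space} for $t\le1$. The semigroup property gives it for $t>1$. The same property shows that $\partial_tP_tg=P_{t-s}\mL P_sg$ for $0<s<t$. Hence
\[
\partial_t\nabla P_tg=\nabla P_{t/2}\mL P_{t/2}g,\qquad \partial_t^2\nabla P_tg=\nabla P_{t/3}\mL P_{t/3}\mL P_{t/3}g.
\]
Applying \eqref{space} with exponent $\vartheta$ to the rightmost factor, and with exponent $0$ to the others, yields \eqref{time}.

For continuous $g$, \eqref{duhamel} is It\^o's formula for $P^{a'}_{t-s}g(X_s)$, where $X$ has drift $a$. By \eqref{gauss}, both sides are stable under bounded pointwise limits in $g$, so the formula holds for all bounded $g$. Its Laplace transform, with $a'=0$, is \eqref{resolvent}.
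\end{proof}

For $g\in C(U)$ and a probability measure $\varpi$ with $\lambda\KL(\varpi)<\infty$, define the soft maximum and the gap by
\[
\Phi(g):=\begin{cases}\lambda\ln\int_Ue^{g/\lambda}d\mu,&\lambda>0,\\ \max_Ug,&\lambda=0,\end{cases}
\qquad\quad \ell(g,\varpi):=\Phi(g)-\int_Ug\,d\varpi+\lambda\KL(\varpi).
\]
Clearly $\Phi(0)=0$, $|\Phi(g)-\Phi(g')|\le\|g-g'\|$, and $\Phi(g+c)=\Phi(g)+c$ for constants $c$. For $\lambda>0$, the gap is $\lambda$ times the relative entropy of $\varpi$ with respect to the Gibbs measure $e^{(g-\Phi(g))/\lambda}\mu$. Thus $\ell\ge0$, and $\ell$ vanishes exactly at the Gibbs measure. For $\lambda=0$ it vanishes exactly at the measures carried by the maximizers of $g$.

\begin{lemma}[Stability of the gap]\label{L.gap}
We have
\begin{equation}\label{second}
\ell(g,\varpi)\le2\ell(g',\varpi)+\big[\Phi(g)+\Phi(2g'-g)-2\Phi(g')\big].
\end{equation}
If $\|g-g'\|\le\delta$ with $\delta>0$, the bracket is at most $3\delta^2/(\delta+\lambda)$.
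\end{lemma}

\begin{proof}
The right side of \eqref{second} minus the left side is $\ell(2g'-g,\varpi)\ge0$. The bracket equals $\varphi(1)+\varphi(-1)-2\varphi(0)$ for $\varphi(t):=\Phi(g'+t(g-g'))$, so it is at most $2\delta$. If $\lambda>0$, then $\lambda\varphi''(t)$ is a variance of $g-g'$, so the bracket is also at most $\delta^2/\lambda$. Finally, $(\delta+\lambda)\min\{2\delta,\delta^2/\lambda\}\le3\delta^2$.
\end{proof}

We apply $\Phi$ and $\ell$ to functions of $(x,u)$ and to policies at each fixed $x$. Let
\[
D^u:=\frac\gamma h(P_h^u-P_h),\qquad Tw:=h\,\Phi\Big(r+\frac\gamma hP_h^uw\Big)=\gamma P_hw+h\,\Phi(r+D^uw).
\]
Thus $T$ is the regularized Bellman operator. The two \emph{scores} are
\[
q(x,u):=r(x,u)+b(x,u)\cdot\nabla V(x),\qquad q_h(x,u):=r(x,u)+D^uV_h(x).
\]

\begin{proposition}[Bellman equations and loss identities]\label{P.bellman}
The function $V$ is $C^1$, and with $f:=\Phi(q)$,
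\begin{equation}\label{mild}
V=R_\beta f,\qquad \|V\|+\|\nabla V\|+|f|_\alpha\le C.
\end{equation}
If $\lambda=0$, then $V=v$. The operator $T$ is a $\gamma$-contraction on bounded functions, its fixed point is $V_h$, and $q_h$ is continuous in $u$. For every policy $\pi$,
\begin{equation}\label{loss}
V-V[\pi]=G^\pi\ell(q,\pi),\qquad V_h-V_h[\pi]=G_h^\pi\ell(q_h,\pi).
\end{equation}
There are policies $\pi^*$ and $\pi_h^*$ with $\ell(q,\pi^*)=\ell(q_h,\pi_h^*)=0$ everywhere.
\end{proposition}

This is dynamic programming. Since we need constants that do not depend on $\lambda$, a proof is given in Appendix \ref{A.bellman}. For $\lambda>0$, $\pi^*$ and $\pi_h^*$ are the Gibbs policies studied in \cite{PZZ}. For $\lambda=0$ they need not be unique, and our upper bounds hold for every choice.

\section{Error estimates}\label{S.error}

The policy estimates all follow from the next theorem.

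\begin{theorem}[Discretization error for values and scores]\label{T.score}
For all $h\in(0,1]$ and $\lambda\ge0$,
\begin{equation}\label{score}
\|V_h-V\|+\|q_h-q\|\le C\eps.
\end{equation}
Moreover, for $u,u'\in U$,
\begin{equation}\label{scorediff}
\|(q_h-q)(\cdot,u)-(q_h-q)(\cdot,u')\|\le C\eps\,|b^u-b^{u'}|_{1+\alpha}.
\end{equation}
\end{theorem}

Let $S_t:=e^{-\beta t}P_t$, so that $V=\int_0^\infty S_tf\,dt$. We compare $V_h$ with the Riemann sum
\begin{equation}\label{W}
W:=h\sum_{i\ge0}S_{ih}f,\qquad\text{which satisfies}\qquad W=\gamma P_hW+h\Phi(q).
\end{equation}
Neither $W$ nor $V_h$ need be differentiable. We therefore measure the gradient error of a bounded function $w$ by
\[
\mN(w):=\sup_{0<s\le h}\sqrt{s/h}\;\|\gamma\nabla P_sw-\nabla V\|,
\]
which is finite by \eqref{space}. Since $(t\wedge1)^{(\alpha-1)/2}\le\eps/h$ for $t\ge h$, we have
\begin{equation}\label{tail}
\int_h^\infty e^{-\beta t}(t\wedge1)^{\frac\alpha2-1}dt\le\frac\eps h\int_0^\infty e^{-\beta t}(t\wedge1)^{-\frac12}dt\le\frac{C\eps}h.
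\end{equation}

\begin{lemma}[Quadrature error]\label{L.quad}
We have $\|W-V\|+\mN(W)\le C\eps$.
\end{lemma}

\begin{proof}
By \eqref{space}, \eqref{mild} and \eqref{tail},
\[
\|W-V\|\le2h\|f\|+h\int_h^\infty\|\partial_tS_tf\|\,dt\le C\eps.
\]
For the gradient this argument would lose a logarithm when $\alpha=1$, so we expand one order further. Fix $x$ and $s\in(0,h]$, and put $F(t):=\nabla S_tf(x)$. By \eqref{time},
\[
|F^{(j)}(t)|\le Ce^{-\beta t}(t\wedge1)^{\frac{\alpha-1}2-j},\qquad j=0,1,2.
\]
For $i\ge1$, the expression
\[
hF(ih+s)-\int_{ih}^{(i+1)h}F\,dt-\Big(s-\frac h2\Big)\big(F((i+1)h)-F(ih)\big)
\]
vanishes when $F$ is affine. By Taylor's formula its norm is at most $3h^2\int_{ih}^{(i+1)h}|F''|\,dt$. The last term telescopes when we sum over $i$, and so
\[
\Big|h\sum_{i\ge1}F(ih+s)-\int_h^\infty F\,dt\Big|\le h|F(h)|+3h^2\int_h^\infty|F''|\,dt\le C\eps.
\]
The first interval contributes at most $h|F(s)|+\int_0^h|F|\,dt\le C\eps\sqrt{h/s}$. Hence $\|\nabla S_sW-\nabla V\|\le C\eps\sqrt{h/s}$. To conclude, note that $\gamma P_s=e^{-\beta(h-s)}S_s$ and $(1-e^{-\beta(h-s)})\|\nabla V\|\le Ch$.
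\end{proof}

In the endpoint cases $\alpha=0,1$, Schauder theory does not bound $|\nabla V|_{1+\alpha}$. The next lemma is a substitute that holds for all $\alpha$.

\begin{lemma}[Approximation of $c\cdot\nabla V$]\label{L.smooth}
Let $c$ be a vector field with $|c|_{1+\alpha}\le1$. There is a function $g$ with
\[
\|g-c\cdot\nabla V\|\le C\eps,\qquad |g|_1\le C\eps/h.
\]
Moreover, if $\|a\|\le M$ and $t\le h$, then $\|P_t^a(c\cdot\nabla V)-c\cdot\nabla V\|\le C\eps$.
\end{lemma}

\begin{proof}
Let $\widetilde V:=\int_h^\infty S_tf\,dt\in C^2$. By \eqref{space} and \eqref{tail},
\[
\|\nabla\widetilde V-\nabla V\|\le C\eps,\qquad\|\nabla^2\widetilde V\|\le C\eps/h.
\]
The function $\mL\widetilde V=\beta\widetilde V-S_hf$ is $C^1$, with gradient bounded by $C\eps/h$. As $\Sigma$ is Lipschitz, interior regularity \cite[Theorem 9.19]{GT} gives $\widetilde V\in W^{3,p}_{\rm loc}$ for all $p<\infty$. We may thus differentiate the equation:
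\[
\mL\partial_j\widetilde V=\partial_j(\mL\widetilde V)-\tfrac12\partial_j\Sigma:\nabla^2\widetilde V,\qquad\text{so}\quad|\mL\partial_j\widetilde V|\le C\eps/h\quad\text{a.e.}
\]
Let $\tilde c$ be the mollification of $c$ at scale $\sqrt h$ with an even kernel. Then $\|\tilde c-c\|\le C\eps$, $|\tilde c|_1\le C$ and $\|\nabla^2\tilde c\|\le C\eps/h$. The function $g:=\tilde c\cdot\nabla\widetilde V\in W^{2,p}_{\rm loc}$ satisfies the two stated bounds, and
\[
\mL g=\sum_j\Big(\tilde c_j\,\mL\partial_j\widetilde V+\partial_j\widetilde V\,\mL\tilde c_j+\Sigma\nabla\tilde c_j\cdot\nabla\partial_j\widetilde V\Big)
\]
is bounded a.e.\ by $C\eps/h$. It\^o's formula holds for $W^{2,p}_{\rm loc}$ functions of a nondegenerate diffusion when $p$ is large \cite[Section 2.10]{K80}. It gives $\|P_t^ag-g\|\le t\|\mL g+a\cdot\nabla g\|_{L^\infty}\le C\eps$, and the last claim follows.
\end{proof}

\begin{lemma}[One-step error]\label{L.step}
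Let $|a|_{1+\alpha},|a'|_{1+\alpha}\le M$. For every bounded $w$,
\begin{equation}\label{step}
\Big\|\frac\gamma h(P_h^a-P_h^{a'})w-(a-a')\cdot\nabla V\Big\|\le C|a-a'|_{1+\alpha}\big(\eps+\mN(w)\big).
\end{equation}
In particular, taking $a=b^u$ and $a'=0$,
\begin{equation}\label{step0}
\|r+D^uw-q\|\le C\big(\eps+\mN(w)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta:=\eps+\mN(w)$. By Lemma \ref{L.smooth} with $c=a'/M$, for $0<t\le h$ we can write
\[
a'\cdot\gamma\nabla P_tw=g+\rho_t,\qquad|g|_1\le C\eps/h,\qquad\|\rho_t\|\le C\eta\sqrt{h/t}.
\]
By \eqref{duhamel}, $\gamma P_s^{a'}w-\gamma P_sw=\int_0^sP^{a'}_{s-t}(g+\rho_t)\,dt$. For $s\le h$, \eqref{space} bounds the gradient of this function by
\[
C\int_0^s\Big(\frac\eps h+\frac{\eta\sqrt h}{\sqrt{(s-t)t}}\Big)dt\le C\eta.
\]
Therefore
\begin{equation}\label{drifted}
\|\gamma\nabla P_s^{a'}w-\nabla V\|\le C\eta\sqrt{h/s},\qquad0<s\le h.
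\end{equation}
Now let $c:=a-a'$. By \eqref{duhamel} again, the function on the left of \eqref{step} equals
\[
\frac1h\int_0^hP^a_{h-s}\big[c\cdot(\gamma\nabla P_s^{a'}w-\nabla V)\big]ds+\frac1h\int_0^h\big[P^a_{h-s}(c\cdot\nabla V)-c\cdot\nabla V\big]ds.
\]
The first term is bounded by $C\eta\|c\|$ because of \eqref{drifted}. The second is bounded by $C\eps|c|_{1+\alpha}$ because of Lemma \ref{L.smooth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.score}]
{\bf Step 1.} We first estimate the values. By \eqref{W}, \eqref{step0} and Lemma \ref{L.quad},
\[
\|TW-W\|=h\|\Phi(r+D^uW)-\Phi(q)\|\le Ch\eps.
\]
Put $Z:=V_h-W$. Since $T$ is a $\gamma$-contraction with fixed point $V_h$, \eqref{mass} gives
\[
\|Z\|\le\frac{Ch\eps}{1-\gamma}\le C\eps.
\]
Together with Lemma \ref{L.quad}, this proves $\|V_h-V\|\le C\eps$.

\medskip

\noindent{\bf Step 2.} We next show that $\mN(V_h)\le C\eps$. Subtracting \eqref{W} from $V_h=TV_h$ gives
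\[
Z=S_hZ+h\psi,\qquad\psi:=\Phi(q_h)-\Phi(q),
\]
and $\|\psi\|\le C(\eps+\mN(V_h))$ by \eqref{step0}. Let $\tau\in(0,1]$ and $n:=\lfloor\tau/h\rfloor\ge0$. Iteration gives $Z=S_{nh}Z+h\sum_{0\le i<n}S_{ih}\psi$. For $s\in(0,h]$ and $i\ge0$ we have $\sqrt{s/h}\,(ih+s)^{-1/2}\le((i+1)h)^{-1/2}$. Since $nh+s\le2$, \eqref{space} yields
\[
\sqrt{s/h}\,\|\nabla P_sZ\|\le\frac{C\|Z\|}{\sqrt{(n+1)h}}+Ch\sum_{0\le i<n}\frac{\|\psi\|}{\sqrt{(i+1)h}}\le\frac{C\|Z\|}{\sqrt\tau}+C\sqrt\tau\,\|\psi\|.
\]
Adding $\mN(W)\le C\eps$, we obtain
\[
\mN(V_h)\le C_1\tau^{-1/2}\eps+C_1\sqrt\tau\,\mN(V_h),
\]
with $C_1\ge1$ independent of $\tau$. Choose $\tau=(2C_1)^{-2}$. As $\mN(V_h)$ is finite, the last term can be absorbed.

Lemma \ref{L.step} with $w=V_h$ now gives both $\|q_h-q\|\le C\eps$ and \eqref{scorediff}.
\end{proof}

\begin{theorem}[Loss of the optimal feedback controls]\label{T.policy}
For all $h\in(0,1]$ and $\lambda\ge0$,
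\[
0\le V-V[\pi_h^*]\le\frac{C\eps^2}{\eps+\lambda},\qquad 0\le V_h-V_h[\pi^*]\le\frac{C\eps^2}{\eps+\lambda}.
\]
\end{theorem}

\begin{proof}
By \eqref{score} and Lemma \ref{L.gap}, every policy $\pi$ satisfies
\begin{equation}\label{gaps}
\ell(q,\pi)\le2\ell(q_h,\pi)+\frac{C\eps^2}{\eps+\lambda},\qquad\ell(q_h,\pi)\le2\ell(q,\pi)+\frac{C\eps^2}{\eps+\lambda}.
\end{equation}
Take $\pi=\pi_h^*$ in the first inequality and $\pi=\pi^*$ in the second, and apply \eqref{loss} and \eqref{mass}.
\end{proof}

\section{Further estimates for feedback controls}\label{S.further}

An RL algorithm returns a policy that is only nearly optimal for the MDP. Such a guarantee carries over to continuous time.

\begin{theorem}[Loss of an arbitrary policy]\label{T.any}
For all $h\in(0,1]$, $\lambda\ge0$ and every policy $\pi$,
\[
\|V-V[\pi]\|\le C\|V_h-V_h[\pi]\|+\frac{C\eps^2}{\eps+\lambda}.
\]
\end{theorem}

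The pointwise bound $\ell(q_h,\pi)\le h^{-1}\|V_h-V_h[\pi]\|$ would lose a factor $h^{-1}$ here. We compare the two occupation operators instead.

\begin{lemma}[Comparison of occupation times]\label{L.occ}
For every policy $\pi$ and every bounded $g\ge0$, we have $\|G^\pi g\|\le C\|G_h^\pi g\|$.
\end{lemma}

\begin{proof}
Write $Q:=Q^\pi$. With the constants of \eqref{gauss}, put
\[
\tau:=(8mMC_0^4)^{-2},\qquad n:=\lfloor\tau/h\rfloor,\qquad K:=\Big\|h\sum_{i=0}^n\Gamma_{ih}g\Big\|\ge h\|g\|.
\]

\noindent{\bf Step 1.} We show that $\|G^\pi g\|\le CK$. If $2\le i\le n$ and $t\in[(i-1)h,ih]$, then $P_t^{b^\pi}g\le C_0\Gamma_tg\le2^{d/2}C_0\Gamma_{ih}g$. The rest of $[0,\tau]$ has length at most $2h$. Hence $\int_0^\tau P_t^{b^\pi}g\,dt\le(2+2^{d/2}C_0)K$. By the semigroup property, $\|G^\pi g\|\le CK/(1-e^{-\beta\tau})$.

\medskip

\noindent{\bf Step 2.} We claim that for all bounded $\phi\ge0$ and $0\le i\le n$,
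\begin{equation}\label{chain}
|Q^i\phi-P_{ih}\phi|\le\frac1{2mC_0}\Gamma_{ih}\phi.
\end{equation}
This is trivial for $i=0$. Suppose it holds for all $j<i$. Then $Q^j\le2C_0\Gamma_{jh}$ on nonnegative functions for these $j$. By \eqref{duhamel} and \eqref{gauss}, for $0\le l<i$,
\[
|(Q-P_h)P_{lh}\phi|\le MC_0^2\Big(\int_{lh}^{(l+1)h}t^{-1/2}dt\Big)\Gamma_{(l+1)h}\phi.
\]
Insert these bounds in $Q^i-P_{ih}=\sum_{l=0}^{i-1}Q^{i-1-l}(Q-P_h)P_{lh}$, and use $\Gamma_s\Gamma_t=\Gamma_{s+t}$. This gives $|Q^i\phi-P_{ih}\phi|\le4MC_0^3\sqrt\tau\,\Gamma_{ih}\phi$, which is \eqref{chain}.

\medskip

\noindent{\bf Step 3.} Since $m\tau\le1$, the lower bound in \eqref{gauss} gives $\Gamma_{ih}g\le C_0P_{mih}g$ for $i\le n$. The indices $0,\dots,mn$ are covered by $m$ blocks of $n+1$ consecutive integers. The semigroup property and \eqref{chain} therefore yield
\[
K\le mC_0\Big\|h\sum_{i=0}^nP_{ih}g\Big\|\le mC_0e^{\beta\tau}\|G_h^\pi g\|+\frac K2.
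\]
Together with Step 1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.any}]
Apply $G^\pi$ to the first inequality in \eqref{gaps}. Then use Lemma \ref{L.occ} with $g=\ell(q_h,\pi)$, and the identities \eqref{loss}.
\end{proof}

In Theorem \ref{T.policy} the second order comes from the curvature of the entropy, which disappears as $\lambda\to0$. Curvature of the reward can take its place.

\begin{theorem}[Second order at all temperatures]\label{T.concave}
Let $U\subset\R^N$ be compact and convex with nonempty interior, and let $\mu$ be uniform. Suppose that $b(x,u)=b_0(x)+\sum_{j=1}^Nu_jb_j(x)$ with $|b_j|_{1+\alpha}\le M$, and that $r(x,u)+|u|^2/(2M)$ is concave in $u$. Then Theorems \ref{T.policy} and \ref{T.any} hold with $\eps^2$ in place of $\eps^2/(\eps+\lambda)$, with $C$ depending also on $N$.
\end{theorem}

\begin{proof}
Fix $x$ and suppress it from the notation. By \eqref{scorediff}, $\Delta:=q_h-q$ is Lipschitz in $u$ with constant $L\le C\eps$. Put $\varphi(t):=\Phi(q+t\Delta)$. We claim that
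\begin{equation}\label{subgauss}
0\le\varphi(t)-\varphi(0)-t\int_U\Delta\,d\pi^*\le\tfrac12ML^2t^2,\qquad t\in\R.
\end{equation}
The middle expression is $\ell(q+t\Delta,\pi^*)$, so it is nonnegative. For the upper bound, note that $q+|u|^2/(2M)$ is concave. If $\lambda=0$, then $\pi^*$ is the point mass at the unique maximizer $u^*$, and $q(u)\le q(u^*)-|u-u^*|^2/(2M)$. The claim follows by maximizing $|t|L\rho-\rho^2/(2M)$ over $\rho\ge0$.

For $\lambda>0$ we use Gaussian concentration. Suppose a probability measure $\varpi$ on a convex set has density $e^{-\Psi}$, with $\Psi-\omega|u|^2/2$ convex. Then every $L'$-Lipschitz $F$ satisfies $\ln\int e^Fd\varpi\le\int F\,d\varpi+L'^2/(2\omega)$; see \cite[Section 3]{BL} and \cite[Section 5.1]{Le}. Taking $\varpi=\pi^*$, $\omega=1/(M\lambda)$ and $F=t\Delta/\lambda$ gives \eqref{subgauss}.

By \eqref{subgauss}, both $\varphi(0)+\varphi(2)-2\varphi(1)$ and $\varphi(1)+\varphi(-1)-2\varphi(0)$ are at most $2ML^2$. Hence \eqref{second} gives \eqref{gaps} with remainder $C\eps^2$, and both theorems follow from \eqref{gaps} as before.
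\end{proof}

\section{Convergence to the classical control problem}\label{S.classical}

To bound the bias caused by the entropy we use one more condition.
\begin{enumerate}
\item[(H3)] $b$ and $r$ are $M$-Lipschitz in $u$. For some $N\ge0$, every ball in $U$ of radius $\rho\in(0,1]$ has $\mu$-measure at least $\rho^N/M$.
\end{enumerate}
For the uniform measure on a subset of $\R^N$, the volume bound follows from the interior cone condition used in \cite{PZZ}, after enlarging $M$. For the uniform measure on a finite set it holds with $N=0$.

\begin{theorem}[Loss in the classical problem]\label{T.classical}
Assume {\rm(H3)}. There is $C$, depending also on $N$, such that for $h\in(0,1]$, $\lambda\in[0,\frac12]$ and every policy $\pi$,
\[
0\le v-v[\pi]\le v-V[\pi]\le C\big(\eps+\lambda|\ln\lambda|+\|V_h-V_h[\pi]\|\big).
\]
The last term vanishes for $\pi=\pi_h^*$. Under the hypotheses of Theorem \ref{T.concave}, $\eps$ can be replaced by $\eps^2$.
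\end{theorem}

\begin{proof}
The first two inequalities follow from Proposition \ref{P.bellman} at temperature zero and from $\KL\ge0$. By Theorems \ref{T.any} and \ref{T.concave}, it remains to show that $v\le V+C\lambda|\ln\lambda|$ for $\lambda>0$. This is the bias estimate of \cite{TZZ}, which we check in our setting.

The score $q$ is $C$-Lipschitz in $u$. Restricting the integral in $\Phi$ to the ball of radius $\lambda$ around a maximizer gives
\[
\Phi(q)\ge\max_uq-C\lambda+\lambda\ln(\lambda^N/M)\ge\max_uq-C\lambda|\ln\lambda|.
\]
Let $\pi_0$ be optimal at temperature zero. By \eqref{mild} and \eqref{resolvent}, $V=G^{\pi_0}(\Phi(q)-b^{\pi_0}\cdot\nabla V)$. Therefore $v-V=G^{\pi_0}(q^{\pi_0}-\Phi(q))\le C\lambda|\ln\lambda|$.
\end{proof}

The next section shows that the order $\eps$ is optimal over the class of problems satisfying our assumptions. For a single problem at temperature zero, slightly more is true.

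\begin{theorem}[Faster convergence for a fixed problem]\label{T.little}
Let $\lambda=0$, and suppose that $u\mapsto b^u$ is continuous in the norm $|\cdot|_{1+\alpha}$. Then $v(x)-v[\pi_h^*](x)=o(\eps)$ as $h\to0$, for every $x\in\R^d$.
\end{theorem}

In \cite{PZZ}, $b$ is Lipschitz in $u$ and has uniformly H\"older second derivatives in $x$. By interpolation, the hypothesis then holds with $\alpha=1$, and the loss is $o(h)$.

\begin{proof}
Put $g_h:=\ell(q,\pi_h^*)/\eps$. By \eqref{gaps}, $0\le g_h\le C$. Fix $y\in\R^d$. Since $\pi_h^*(y,\cdot)$ is carried by the maximizers of $q_h(y,\cdot)$, one such maximizer $u_h$ satisfies
\[
\eps g_h(y)\le\max_uq(y,u)-q(y,u_h).
\]
Every sequence $h\to0$ has a subsequence along which $u_h$ converges to some $u'$. By \eqref{score}, $u'$ maximizes $q(y,\cdot)$. As $q_h(y,u')\le q_h(y,u_h)$, \eqref{scorediff} gives $g_h(y)\le C|b^{u_h}-b^{u'}|_{1+\alpha}\to0$ along the subsequence. Thus $g_h\to0$ pointwise. By \eqref{loss}, \eqref{gauss} and the semigroup property,
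\[
\frac{v(x)-v[\pi_h^*](x)}\eps\le\int_0^\infty e^{-\beta t}\min\big\{C,\,C_0^{\lceil t\rceil}\Gamma_tg_h(x)\big\}\,dt,
\]
which tends to zero by dominated convergence.
\end{proof}

\section{Sharpness of the estimates}\label{S.sharp}

\begin{theorem}[Lower bounds]\label{T.sharp}
Fix $\alpha\in[0,1]$, $\beta>0$ and an integer $N\ge1$. Let $d=1$, $\sigma=\sqrt2$ and $U=[0,1]^N$, and let $\mu$ be Lebesgue measure. There are $M,c,h_0>0$ with the following property. For every $h\le h_0$ and $\lambda\ge0$, each of the inequalities below holds for some $b,r$ satisfying {\rm(H1)--(H3)} with constant $M$:
\begin{enumerate}
\item[(i)] $\|V_h-V_h[\pi^*]\|\ge c\eps^2/(\eps+\lambda)$;
\item[(ii)] $\|V-V[\pi_h^*]\|\ge c\eps^2/(\eps+\lambda)$;
\item[(iii)] $\|V-V_h\|\ge c\eps$, provided that $\alpha=1$ or $\lambda\le\eps$;
\item[(iv)] $\|v-V[\pi_h^*]\|\ge\|v-v[\pi_h^*]\|\ge c(\eps+\lambda|\ln\lambda|)$, provided that $\lambda\le\frac12$.
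\end{enumerate}
When $\lambda=0$, these statements refer to a suitable choice of $\pi^*$ and $\pi_h^*$.
\end{theorem}

\begin{proof}
We construct one reward for which all actions tie in continuous time, and another for which they all tie in discrete time.

\medskip

\noindent{\bf Step 1. The data.} Let $b(x,u)=\theta:=2u_1-1$, which is uniform on $[-1,1]$ under $\mu$. Put $k:=1$ if $\alpha=1$ and $k:=h^{-1/2}$ otherwise, and let $A:=k^{-2-\alpha}$. In both cases $hk^2\le1$ and $Ahk^3=\eps$. On $e^{\mathrm ikx}$, the operators $\beta-\mL-\theta\partial_x$ and $(I-\gamma P_h^u)/h$ act as multiplication by
\[
z:=\beta+k^2-\mathrm ik\theta\qquad\text{and}\qquad z_h:=\frac{1-e^{-hz}}h .
\]
Their $\mu$-averages are the real numbers
\[
\omega:=\beta+k^2,\qquad\omega_h:=\frac1h\Big(1-e^{-h\omega}\frac{\sin hk}{hk}\Big)\ge\frac{1-e^{-h\omega}}h.
\]
Hence $\chi:=\omega/\omega_h$ satisfies
\begin{equation}\label{chi}
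0<\chi\le1+h\omega\le2+\beta,\qquad\chi e^{-h\omega}\le\frac{h\omega}{e^{h\omega}-1}\le\frac2{2+h\omega}.
\end{equation}
Let $\phi(x):=A\cos kx$ and
\[
r_1:=(\beta-\mL-\theta\partial_x)\phi=A\re(ze^{\mathrm ikx}),\qquad r_2:=\frac{I-\gamma P_h^u}h(\chi\phi)=A\chi\re(z_he^{\mathrm ikx}).
\]
We have $|z_h|\le|z|\le(2+\beta)k^2$ and $|\partial_\theta z_h|\le|\partial_\theta z|=k$. So both rewards satisfy (H1)--(H3) with $M$ independent of $h$. By It\^o's formula and by telescoping, respectively, every policy satisfies
\begin{equation}\label{ties}
G^\pi r_1^\pi=\phi,\qquad G_h^\pi r_2^\pi=\chi\phi.
\end{equation}

The difference of the rewards is $\rho:=r_1-r_2=A\re(\zeta e^{\mathrm ikx})$, where $\zeta:=z-\chi z_h$ has mean zero. The real part of $\zeta$ is even in $\theta$ and the imaginary part is odd. For $\theta\ge0$, \eqref{chi} gives
\[
-\im\zeta=k\theta-\chi e^{-h\omega}\frac{\sin hk\theta}h\ge k\theta\frac{h\omega}{2+h\omega}\ge\frac{hk^3\theta}{3+\beta}.
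\]
Consequently
\[
\int_U\rho\,d\mu=0,\qquad\int_U\rho\,\sgn\theta\,d\mu=\delta\sin kx,\qquad\text{where }\ \delta:=A\int_U|\im\zeta|\,d\mu\ge\frac\eps{2(3+\beta)}.
\]

\medskip

\noindent{\bf Step 2. Two test policies.} Define
\[
\pi_\pm(x,du):=(1\pm\eta\sin(kx)\sgn\theta)\,\mu(du),\qquad\eta:=\frac\delta{2(\delta+\lambda)}.
\]
The inequality $\ln y\le y-1$ gives $\KL(\pi_\pm)\le\eta^2\sin^2kx$. Therefore
\begin{equation}\label{gain}
\pm\rho^{\pi_\pm}-\lambda\KL(\pi_\pm)\ge(\eta\delta-\lambda\eta^2)\sin^2kx\ge\frac{\delta^2}{4(\delta+\lambda)}\sin^2kx.
\end{equation}
Both the relaxed and the sampled state satisfy $dX_t=\theta_tdt+\sqrt2\,dB_t$ with $|\theta_t|\le1$. For $y(t):=\E\cos2kX_t$, It\^o's formula gives $y'\le-4k^2y+2k\le-4k^2(y-\frac12)$ a.e. Hence $\E\sin^2kX_t\ge\frac14(1-e^{-4t})$. It follows that, for every policy and every initial state,
\begin{equation}\label{visit}
G^\pi(\sin^2kx)\ge c,\qquad G_h^\pi(\sin^2kx)\ge c,
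\end{equation}
with $c>0$ depending only on $\beta$.

\medskip

\noindent{\bf Step 3. The reward $r_1$.} By \eqref{ties}, $V=\phi$ for every $\lambda$. The score $q=(\beta-\mL)\phi$ does not depend on $u$, so we may take $\pi^*=\mu$. Again by \eqref{ties},
\[
V_h[\pi]=\chi\phi+G_h^\pi\big(\rho^\pi-\lambda\KL(\pi)\big).
\]
Thus $V_h[\pi^*]=\chi\phi$. By \eqref{gain} and \eqref{visit},
\[
V_h\ge V_h[\pi_+]\ge\chi\phi+\frac{c\eps^2}{\eps+\lambda}.
\]
This proves (i). Evaluating at a zero of $\phi$ proves (iii) for $\lambda\le\eps$. If $\alpha=1$, then $k=A=1$, $\omega=1+\beta$, and $\omega_h=\omega-(\omega^2/2-1/6)h+O(h^2)$. So for small $h$ and every $\lambda$ we have $V_h(0)-V(0)\ge\chi-1\ge ch$, which completes (iii).

\medskip

\noindent{\bf Step 4. The reward $r_2$.} Now \eqref{ties} gives $V_h=\chi\phi$ for every $\lambda$. The score $q_h=\chi(\phi-\gamma P_h\phi)/h$ does not depend on $u$, so we may take $\pi_h^*=\mu$. Moreover,
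\[
V[\pi]=\phi+G^\pi\big(-\rho^\pi-\lambda\KL(\pi)\big).
\]
Thus $V[\pi_h^*]=v[\pi_h^*]=\phi$, whereas $V\ge V[\pi_-]\ge\phi+c\eps^2/(\eps+\lambda)$. This proves (ii). The same bound at temperature zero reads $v\ge\phi+c\eps$. Hence $v-v[\pi_h^*]\ge c\eps$ at every temperature.

\medskip

\noindent{\bf Step 5. The entropy bias.} For $0<\lambda\le\frac12$, take $b=0$ and $r(u)=(s-u_1)_+$, where $s:=\frac12\lambda|\ln\lambda|<1$. Then $v=s/\beta$ and $q_h=r\ge0$. The Gibbs policy gives the set $\{u_1<s\}$ a mass of at most $se^{s/\lambda}=\sqrt\lambda\,|\ln\sqrt\lambda|\le1/e$. Hence
\[
v-v[\pi_h^*]\ge\frac{1-e^{-1}}{2\beta}\,\lambda|\ln\lambda|.
\]
Use this example when $\lambda|\ln\lambda|\ge\eps$, and that of Step 4 otherwise. This proves (iv).
\end{proof}

For $\alpha=1$, the problem in Step 3 is smooth and depends on neither $h$ nor $\lambda$. The reward in Step 4 depends on $h$. By Theorem \ref{T.little}, this is unavoidable if a loss of order $\eps$ is to occur at $\lambda=0$ from a fixed initial state.

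\begin{remark}[Controlled volatility]\label{R.vol}
Estimate \eqref{m1} is false if $\sigma$ may depend on $u$. Take $b=0$, $\sigma^2=2(2+\theta)$ and $k=h^{-1/2}$. Let $\phi=k^{-3}\sin kx$, $z=\beta+(2+\theta)k^2$ and $r=z\phi$. This reward is bounded and Lipschitz uniformly in $h$, and $v=\phi$ by It\^o's formula.

Define $z_h$, $\chi$ and $\zeta=z-\chi z_h$ from this $z$ as in Step 1. As $h\to0$, $\chi\to2/(1-e^{-2}\sinh1)<0.9e$. So for small $h$ we have $\partial_\theta\zeta=k^2(1-\chi e^{-hz})\ge k^2/10$, and $\delta:=k^{-3}\int\zeta\sgn\theta\,d\mu\ge\sqrt h/20$. At $\lambda=0$ the computation of Step 3 gives $V_h[\pi_+]=\chi\phi+\frac\delta2G_h^{\pi_+}(\sin^2kx)$. Since $\|P_h^u\cos2kx\|\le e^{-4}$, the second bound in \eqref{visit} still holds. Therefore $V_h(0)-v(0)\ge c\sqrt h$.
\end{remark}

\appendix

\section{Proof of Proposition \ref{P.bellman}}\label{A.bellman}

Let $g(x,u)$ be bounded, Borel in $x$ and continuous in $u$. Then $\Phi(g)$ is Borel, and some policy satisfies $\ell(g,\pi)=0$ everywhere. For $\lambda>0$ this is the Gibbs policy, and for $\lambda=0$ it is given by the measurable maximum theorem.

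\medskip

\noindent{\bf Step 1. The continuous equation.} Let $H(x,p):=\Phi(r(x,\cdot)+b(x,\cdot)\cdot p)$. Then $|H(x,0)|\le M$, and $H$ is $M$-Lipschitz in $p$. By \eqref{space} we can fix $\kappa>\beta$, depending only on $d,M,\beta$, such that $M\|\nabla R_\kappa g\|\le\frac12\|g\|$ for all bounded $g$. For each bounded $\phi$, the contraction principle gives a unique bounded solution of
\[
g=H(\cdot,\nabla R_\kappa g)+(\kappa-\beta)\phi.
\]
Put $J\phi:=R_\kappa g\in C^1$. If $w=J\phi$ and $w'=J\phi'$, then $H(\cdot,\nabla w)-H(\cdot,\nabla w')=a\cdot\nabla(w-w')$ for a Borel field with $\|a\|\le M$. By \eqref{resolvent}, $w-w'=(\kappa-\beta)R_\kappa^a(\phi-\phi')$. Thus $J$ is a contraction with ratio $1-\beta/\kappa$.

Let $w$ be its fixed point and $f:=H(\cdot,\nabla w)$. Then $w=R_\kappa(f+(\kappa-\beta)w)$, and the resolvent identity gives $w=R_\beta f$. By \eqref{resolvent}, every policy satisfies
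\[
w-V[\pi]=G^\pi\big(f-b^\pi\cdot\nabla w-r^\pi+\lambda\KL(\pi)\big)=G^\pi\ell(r+b\cdot\nabla w,\pi).
\]
The right side is nonnegative, and it vanishes for some policy. Hence $w=V$, and the first identity in \eqref{loss} holds.

The proof of \eqref{resolvent} applies equally to the progressively measurable drift $b(X_t,\nu_t)$. For $\lambda=0$ it gives
\[
V(x)=\E\int_0^\infty e^{-\beta t}\big[f(X_t)-b(X_t,\nu_t)\cdot\nabla V(X_t)\big]dt\ge\E\int_0^\infty e^{-\beta t}r(X_t,\nu_t)\,dt.
\]
Equality holds for the feedback given by a Borel maximizer of $q$. The corresponding state equation has a strong solution, because its drift is bounded and $\sigma$ is Lipschitz and uniformly elliptic \cite{Ve}. So $V=v$.

\medskip

\noindent{\bf Step 2. Uniform bounds.} Since $V[\mu]\ge-M/\beta$ and $\KL\ge0$, we have $\|V\|\le M/\beta$. The function $g=f+(\kappa-\beta)V$ satisfies $\|g\|\le M+\frac12\|g\|+\kappa M/\beta$. Hence $\|f\|+\|\nabla V\|\le C$.

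Interpolation in \eqref{space} gives $|\nabla P_tf|_{1/2}\le C(t\wedge1)^{-3/4}$, so $|\nabla V|_{1/2}\le C$. As
\[
|f(x)-f(y)|\le\max_u|q(x,u)-q(y,u)|,
\]
we obtain $|f|_{\alpha\wedge\frac12}\le C$. If $\alpha>\frac12$, then \eqref{space} with $\vartheta=\frac12$ gives $\|\nabla^2V\|\le C$, and the same inequality yields $|f|_\alpha\le C$. This proves \eqref{mild}.

\medskip

\noindent{\bf Step 3. The discrete equation.} For bounded $w$, \eqref{duhamel} and \eqref{space} give
\[
|P_h^uw-P_h^{u'}w|(x)\le C\|w\|\int_0^hs^{-1/2}P^u_{h-s}\big[|b^u-b^{u'}|\big](x)\,ds.
\]
This tends to zero as $u'\to u$, so $P_h^uw(x)$ is continuous in $u$. Hence $T$ maps bounded Borel functions to bounded Borel functions. It is a $\gamma$-contraction because $\Phi$ is $1$-Lipschitz. Its fixed point $w$ satisfies, for every policy,
\[
w-\gamma Q^\pi w=h\big(r^\pi-\lambda\KL(\pi)+\ell(r+D^uw,\pi)\big).
\]
Applying $\sum_{i\ge0}\gamma^i(Q^\pi)^i$ gives $w-V_h[\pi]=G_h^\pi\ell(r+D^uw,\pi)$. As in Step 1, it follows that $w=V_h$ and that the second identity in \eqref{loss} holds. \qed

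\end{document}
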